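\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\bsx}{\boldsymbol{\xi}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}

\title{A short convergence proof for a learning algorithm\\ in mean field optimal control}
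\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Soner, Teichmann and Yan that training a feedback control on one simulation of a large particle system recovers, almost surely, the value of a mean field control problem. The training loss and the mean field cost are values of a single deterministic functional, and an induction over time shows that this functional is continuous. The limits in the number of particles and in the size of the network both follow from this fact. The coefficients only need to be continuous.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Mean field control describes the optimal steering of a large population whose members interact through their distribution; see Carmona and Delarue \cite{CD}. Since the state of the problem is a probability measure, numerical methods usually make two approximations. The population is replaced by $N$ particles, and the feedback control is sought in a parametrized class $\cN_K$, such as a set of neural networks.

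\medskip
\noindent\emph{Existing approaches.}
Carmona and Lauri\`ere \cite{CL} analyze methods of this type, and Dayan\i kl\i, Lauri\`ere and Zhang \cite{DLZ} let the control depend on the distribution. Soner, Teichmann and Yan \cite{STY} draw the initial positions and the noise only once, and minimize the cost of that one realization. Their main result \cite[Theorem 6.1]{STY} is that the minimum converges almost surely to the mean field value, as first $N$ and then $K$ tend to infinity.

Their proof treats the two limits separately. The limit in $K$ uses a priori bounds on the supports, a truncated control and a Gr\"onwall estimate. The limit in $N$ uses a second stability estimate, propagation of chaos by coupling with independent particles, a covering of $\cN_K$, and Rademacher complexity bounds.

\medskip
\noindent\emph{Pathwise mean field limits.}
We start from an observation of Tanaka \cite{Tanaka}: a particle system is itself a solution of the mean field equation, once the law of the initial position and the noise is replaced by their empirical measure. Coghi, Deuschel, Friz and Maurelli \cite{CDFM} develop this idea for additive noise. The results closest to ours are those of Fischer \cite[Example 4.3]{Fischer} and Chaintron \cite[Theorem 2.4]{Chaintron}, who show that the law of a discrete-time system with fixed coefficients depends continuously on the law of its inputs. Deducing the convergence of minima from continuity and compactness is standard for sample average approximations \cite[Chapter 5]{SDR}; see also \cite{FSc} for controlled ensembles without interaction. We borrow these ideas, but the proof does not rely on any theorem from these works or from \cite{STY}.

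\medskip
\noindent\emph{Contributions of this paper.}
We let the control vary in Tanaka's construction together with the law of the inputs. The topology on the controls is chosen so that each $\cN_K$ is compact, their union is dense, and the cost is jointly continuous. As a result:
\begin{itemize}
\item both limits follow from one statement, Lemma~\ref{lem:cont}, which replaces all the estimates listed above;
\item the only probabilistic step is the law of large numbers for the sampled inputs, which involves neither the controls nor the dynamics;
\item the Lipschitz and growth conditions on the coefficients are not needed.
\end{itemize}

\noindent\emph{Organization of the paper.}
Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the setting of \cite{STY}. The theorem and its entire proof are in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} comments on its scope.

\subsection{Notations}
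The state space $E$ is $\R^d$ or the $d$-dimensional torus. We write $\cP(S)$ for the Borel probability measures on a metric space $S$, $Q(g)$ for the integral of $g$ against $Q$, and $\cL(X)$ for the law of $X$. The set $\cP_2(E)$ of measures with a finite second moment carries the Wasserstein distance $\cW_2\ge\cW_1$, and $\cP_\infty(E)$ is the subset of compactly supported measures. If $S$ is compact, then $\cW_2$ metrizes weak convergence on $\cP(S)$, and $\cP(S)$ is compact \cite[Chapter 6]{Villani}.

Fix a horizon $T\in\mathbb N$, let $B_R\subset E$ be the closed ball of radius $R$ about the origin, and put
$$
\cT:=\{0,\ldots,T\},\qquad \cX:=\cT\times E\times\cP_2(E),\qquad \fC_R:=\cT\times B_R\times\cP(B_R).
$$
Each $\fC_R$ is a compact subset of $\cX$. Actions lie in a closed subset $A$ of a Euclidean space. The set $\cC$ of \emph{feedback controls} consists of the bounded maps $\alpha:\cX\to A$ that are Lipschitz in the position and, with respect to $\cW_1$, in the measure. In particular, they are continuous on $\cX$. We write
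$$
\alpha_n\to\alpha\quad\text{in }\cC\qquad\text{if}\qquad
\lim_{n\to\infty}\ \sup_{\fC_R}|\alpha_n-\alpha|=0\quad\text{for every }R.
$$
For a function $h$ on $\cX\times A$, set $h^\alpha(u):=h(u,\alpha(u))$, $u\in\cX$.

\section{Control problems}
\label{sec:problem}

The data are a noise distribution $\gamma\in\cP(\R^m)$, an initial distribution $\mu\in\cP_\infty(E)$, and functions
$$
b:\cX\times A\to E,\quad \sigma:\cX\times A\to\R^{d\times m},\quad
\ell:\cX\times A\to\R,\quad G:E\times\cP_2(E)\to\R.
$$
The running cost $\ell$ is charged only at times $j<T$. We may therefore absorb the terminal cost into it by setting $\ell(T,x,\nu,a):=G(x,\nu)$.

\subsection{Mean field optimal control problem}
Let $(X_0,\xi_0,\ldots,\xi_{T-1})$ have the law $\pi:=\mu\otimes\gamma^{\otimes T}$. A control $\alpha\in\cC$ generates the process
\begin{equation}
\label{eq:mf}
X_{j+1}=X_j+b^\alpha(j,X_j,\cL(X_j))+\sigma^\alpha(j,X_j,\cL(X_j))\,\xi_j,\qquad j<T.
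\end{equation}
Its cost and the value of the problem are
$$
J(\mu,\alpha):=\sum_{j=0}^T\E\big[\ell^\alpha(j,X_j,\cL(X_j))\big],
\qquad v(\mu):=\inf_{\alpha\in\cC}J(\mu,\alpha).
$$

\subsection{$N$-particle system}
For each $N$, let the \emph{inputs} $s_i:=(X^{(i)}_0,\xi^{(i)}_0,\ldots,\xi^{(i)}_{T-1})$, $i=1,\ldots,N$, be independent with law $\pi$. They may be the first $N$ terms of one sequence, or be drawn anew for each $N$. We denote the initial positions by $X_0^N$ and the noise variables by $\bsx$. The particles move according to
\begin{equation}
\label{eq:particles}
X^{(i)}_{j+1}=X^{(i)}_j+b^\alpha(j,X^{(i)}_j,\mu^N_j)+\sigma^\alpha(j,X^{(i)}_j,\mu^N_j)\,\xi^{(i)}_j,
\qquad \mu^N_j:=\frac1N\sum_{i=1}^N\delta_{X^{(i)}_j},
\end{equation}
and their realized cost is
$$
\fJ^N(X_0^N,\alpha;\bsx):=\sum_{j=0}^T\frac1N\sum_{i=1}^N\ell^\alpha(j,X^{(i)}_j,\mu^N_j).
$$
The term $j=T$ is the one abbreviated to $G(\mu^N_T)$ in \cite{STY}.

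\section{Numerical algorithm}
\label{sec:algorithm}

For $K\ge1$, let $\cN_K=\{\alpha(\cdot;\theta):\theta\in\Theta_K\}$ be a hypothesis class with a compact finite-dimensional parameter set $\Theta_K$. In \cite{STY} its elements see the measure through finitely many features, but this structure plays no role here. The algorithm keeps the inputs fixed and minimizes the realized cost over $\cN_K$. The minimal loss and its mean field counterpart are
$$
V^N_K(X_0^N,\bsx):=\inf_{\alpha\in\cN_K}\fJ^N(X_0^N,\alpha;\bsx),
\qquad v_K(\mu):=\inf_{\alpha\in\cN_K}J(\mu,\alpha).
$$

\begin{assumption}[Universal approximation]
\label{asm:UA}
Given $\alpha\in\cC$, $\eps>0$ and a compact set $\fC\subset\cX$, there is $K_0$ such that each $\cN_K$ with $K\ge K_0$ contains a control $\beta$ with $\sup_{\fC}|\beta-\alpha|\le\eps$.
\end{assumption}

\begin{remark}
\label{rem:K}
This is \cite[Assumption 3.1]{STY} with the quantifier on $K$ made explicit. The wording there mentions only the index $K=K_0$, which is equivalent when the classes increase with $K$. Some such convention is implicit in \cite{STY}, because otherwise the limit in $K$ need not exist. Indeed, take $T=1$, $E=A=\R$, $b=\sigma=G=0$ and running cost $(a-1)^2$. From any classes $\cN'_K$ satisfying the hypotheses of \cite{STY}, form $\cN_{2K}:=\cN'_K$ and $\cN_{2K-1}:=\{0\}$. The single-index hypotheses still hold, yet $v(\mu)=0$ and $V^N_K=1$ for all odd $K$. Theorem~\ref{thm:main} covers both readings.
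\end{remark}

\section{Convergence}
\label{sec:analysis}

\begin{assumption}[Standing assumption]
\label{asm:main}
\leavevmode
\begin{itemize}
\item (Coefficients) The functions $b,\sigma,\ell,G$ are continuous, and $\ell,G\ge0$.
\item (Hypothesis class) $\cN_K\subset\cC$, and $\theta\mapsto\alpha(\cdot;\theta)$ is continuous on $\Theta_K$ in the supremum norm.
\item (Noise) The support of $\gamma$ is compact.
\end{itemize}
\end{assumption}

Since $\cW_1\le\cW_2$, these conditions follow from \cite[Assumption 6.1]{STY}. The next theorem therefore contains \cite[Theorem 6.1]{STY}.

\begin{theorem}[Convergence of the algorithm]
\label{thm:main}
Let Assumptions~\ref{asm:UA} and~\ref{asm:main} hold, and let $\mu\in\cP_\infty(E)$. Then
$$
\lim_{K\to\infty}\ \lim_{N\to\infty}\ |v(\mu)-V^N_K(X_0^N,\bsx)|=0\qquad\text{a.s.}
$$
If Assumption~\ref{asm:UA} is required only for $K=K_0$, the same holds with $\inf_K$ in place of $\lim_{K\to\infty}$.
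\end{theorem}

We first write $J$ and $\fJ^N$ as values of one functional $F$, then prove that $F$ is continuous, and finally take the two limits.

\subsection{A common cost functional}

Discarding a null set, we may assume that all inputs lie in the compact set
$$
S:=\supp\mu\times(\supp\gamma)^T,
$$
whose points we write as $s=(x,z_0,\ldots,z_{T-1})$. For $\alpha\in\cC$ and \emph{any} $Q\in\cP(S)$, we solve \eqref{eq:mf} on the probability space $(S,Q)$. That is, we define functions on $S$ by $Y_0(s):=x$ and
\begin{equation}
\label{eq:Y}
U_j:=(j,\,Y_j,\,Q\circ Y_j^{-1}),\qquad
Y_{j+1}:=Y_j+b^\alpha(U_j)+\sigma^\alpha(U_j)\,z_j.
\end{equation}
By induction each $Y_j$ is continuous, so its law $Q\circ Y_j^{-1}$ has compact support and the recursion is well defined. Set
$$
F(\alpha,Q):=\sum_{j=0}^T Q\big(\ell^\alpha(U_j)\big).
$$
With $\pi_N:=\frac1N\sum_{i=1}^N\delta_{s_i}$, Tanaka's observation reads
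\begin{equation}
\label{eq:tanaka}
J(\mu,\alpha)=F(\alpha,\pi),\qquad \fJ^N(X_0^N,\alpha;\bsx)=F(\alpha,\pi_N).
\end{equation}
The first identity is the definition of $J$. For the second, take $Q=\pi_N$. If $Y_j(s_i)=X^{(i)}_j$ for all $i$, as is the case for $j=0$, then $\pi_N\circ Y_j^{-1}=\mu^N_j$. Hence the $j$-th terms of the two costs agree, and comparing \eqref{eq:Y} with \eqref{eq:particles} gives $Y_{j+1}(s_i)=X^{(i)}_{j+1}$.

\subsection{Continuity}

We use two elementary facts about continuous maps $g_n,g$ from $S$ to a metric space, with $g_n\to g$ uniformly.
\begin{itemize}
\item[(a)] If $h$ is a continuous map of metric spaces, then $h(g_n)\to h(g)$ uniformly. Otherwise, along a subsequence, there would be points $t_n\to t$ in $S$ at which $h(g_n(t_n))$ and $h(g(t_n))$ stay a fixed distance apart, although both tend to $h(g(t))$.
\item[(b)] If the maps are real valued and $Q_n\to Q$ weakly, then $Q_n(g_n)\to Q(g)$. Indeed, the difference is at most $\|g_n-g\|_\infty+|Q_n(g)-Q(g)|$.
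\end{itemize}

\begin{lemma}
\label{lem:cont}
If $\alpha_n\to\alpha$ in $\cC$ and $Q_n\to Q$ weakly in $\cP(S)$, then $F(\alpha_n,Q_n)\to F(\alpha,Q)$.
\end{lemma}

\begin{proof}
Let $Y^n_j,U^n_j$ be given by \eqref{eq:Y} for the pair $(\alpha_n,Q_n)$. We show by induction that $Y^n_j\to Y_j$ uniformly on $S$. For $j=0$ these maps coincide.

Suppose that the claim holds for some $j\le T$. A uniformly convergent sequence of bounded maps is uniformly bounded, so $Y_j$ and all $Y^n_j$ take values in one ball $B_R$. By (a) and (b), $Q_n(\varphi(Y^n_j))\to Q(\varphi(Y_j))$ for every continuous $\varphi:B_R\to\R$. That is, $Q_n\circ(Y^n_j)^{-1}\to Q\circ Y_j^{-1}$ in $\cP(B_R)$. Therefore $U^n_j\to U_j$ uniformly, with values in $\fC_R$. By (a),
$$
|\alpha_n(U^n_j)-\alpha(U_j)|\ \le\ \sup_{\fC_R}|\alpha_n-\alpha|+|\alpha(U^n_j)-\alpha(U_j)|\ \to\ 0
\qquad\text{uniformly on }S.
$$
Applying (a) to the pairs $(U^n_j,\alpha_n(U^n_j))$, we obtain
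$$
h^{\alpha_n}(U^n_j)\to h^\alpha(U_j)\qquad\text{uniformly on }S,\qquad h=b,\sigma,\ell.
$$
If $j<T$, the cases $h=b,\sigma$ give $Y^n_{j+1}\to Y_{j+1}$ uniformly, because $z_j$ is bounded. This completes the induction. The case $h=\ell$ and (b) show that each term of $F$ converges.
\end{proof}

The radius $R$ is chosen only after convergence at time $j$ is known. This is why no a priori estimate is needed, even though the controls $\alpha_n$ need not have a common bound or Lipschitz constant.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1.} (The inputs). We recall why $\pi_N\to\pi$ weakly, almost surely \cite{Var}. Let $\varphi:S\to[-1,1]$ be continuous. In the expansion of $\big(\sum_i[\varphi(s_i)-\pi(\varphi)]\big)^4$, at most $3N^2$ terms have nonzero mean, and each is bounded by $16$. Hence
$$
\E\sum_{N\ge1}|\pi_N(\varphi)-\pi(\varphi)|^4\le\sum_{N\ge1}\frac{48}{N^2}<\infty,
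$$
and $\pi_N(\varphi)\to\pi(\varphi)$ almost surely. Since $S$ is compact, countably many such $\varphi$ are uniformly dense among all of them, and the claim follows.

\smallskip
\noindent\emph{Step 2.} (The limit in $N$). By Lemma~\ref{lem:cont}, the map $(\theta,Q)\mapsto F(\alpha(\cdot;\theta),Q)$ is continuous on the compact metric space $\Theta_K\times\cP(S)$, hence uniformly continuous. By \eqref{eq:tanaka} and Step~1, almost surely and for every $K$,
$$
|V^N_K(X_0^N,\bsx)-v_K(\mu)|\le\sup_{\theta\in\Theta_K}\big|F(\alpha(\cdot;\theta),\pi_N)-F(\alpha(\cdot;\theta),\pi)\big|\to0.
$$
As $\cN_K\subset\cC$, the inner limit in the theorem equals $v_K(\mu)-v(\mu)\ge0$.

\smallskip
\noindent\emph{Step 3.} (The limit in $K$). Given $\eps>0$, choose $\alpha\in\cC$ with $J(\mu,\alpha)<v(\mu)+\eps$. There is an integer $n$ such that
$$
\beta\in\cC,\quad \sup_{\fC_n}|\beta-\alpha|\le\frac1n
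\qquad\Longrightarrow\qquad J(\mu,\beta)<v(\mu)+\eps.
$$
Otherwise, counterexamples $\beta_n$ would converge to $\alpha$ in $\cC$ and contradict Lemma~\ref{lem:cont} with $Q_n=\pi$. By Assumption~\ref{asm:UA}, $\cN_K$ contains such a $\beta$ for all $K\ge K_0$, and so $v_K(\mu)-v(\mu)<\eps$ for these $K$. Under the single-index assumption, this inequality holds for $K=K_0$. Both statements of the theorem follow.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The algorithm of \cite{STY} converges because its cost is jointly continuous in the control and in the law of the inputs. Independence enters only in Step~1. The conclusion therefore holds for any inputs in $S$ whose empirical measures converge to $\pi$, including deterministic ones. Like \cite[Theorem 6.1]{STY}, the result concerns compactly supported inputs and the global minimum of the loss, and it gives no rate.

\end{document}
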